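\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bw}{\bar w}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Comparing Many Distributions with a Small Reference Sample,\\ under False Discovery Rate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much data is needed to select, with distribution-free control of the false discovery rate, the comparison groups whose distributions differ from that of a reference group. For distributions on $d$ points, we determine the minimax separation rate up to constant factors, jointly in $d$, the reference and group sizes, the number of groups, and the number of non-nulls. Error control is required under every configuration, and power is required when at least half of the groups are null. The rate shows that many comparisons can need far less reference data than a single one. With order $\sqrt d$ groups of order $\sqrt d$ observations each, a fixed fraction of them at a fixed total variation distance from the reference, a reference sample of \emph{constant} size suffices. In the same setting, the Benjamini-Hochberg procedure needs at least order $\sqrt d$ reference observations with any valid $p$-values, and at least order $d$ with any two-sample $p$-values. The optimal procedure applies batch conformal $p$-values to scores learned from the comparison groups. It needs to know neither the separation nor the number of non-nulls.
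\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we have a sample from a reference distribution $P$ and from each of $K$ comparison distributions $P_1,\ldots,P_K$, and wish to test the hypotheses $H_k:P_k=P$. \citet{lee2025} give a distribution-free solution. They compare each group with the reference through a \emph{batch conformal $p$-value}, and prove that the Benjamini-Hochberg procedure \citep{bh1995} controls the false discovery rate even though all the tests share the reference sample. Their motivation for sharing is that this sample may be too small to divide among the groups.

How small can it be? If each discovery rests on its own two-sample test, the reference must be large enough for such a test. To detect general differences between distributions on $d$ points, this takes at least order $\sqrt d$ observations, however large the other sample is. One might expect $K$ comparisons to require at least as much.

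We show that they can require much less. The null groups all have the same distribution, so a list of discoveries can have a large false discovery proportion only if it contains a large cluster of identical groups. Whether it does can be checked without the reference. If there is such a cluster, its pooled data reveal a score that distinguishes it from the majority, and the reference is needed only for a one-dimensional comparison. We make the following contributions.

\paragraph{The minimax rate for finding distributions that differ.}
Let the reference have size $n$ and each group have size $m$. Suppose that $s\le K/2$ groups are at total variation distance at least $\eps$ from $P$, and the others are null. Write
\begin{equation}\label{eq:DL}
N=n+Km,\qquad D=\frac{d}{\sqrt{\min(d,N)}},\qquad L=\log(K/s).
\end{equation}
We prove that the smallest $\eps^2$ at which most non-null groups can be found, with false discovery rate control, has order
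\begin{equation}\label{eq:rate}
\psi=\frac1n+\frac{D}{\sqrt{nms}}+\frac{D\sqrt L+L}{m}.
\end{equation}
The multiplicity cost $L$ falls only on the comparison groups. Once $ms$ is large, so does the cost of the dimension.

\paragraph{An adaptive procedure with finite-sample error control.}
We attain \eqref{eq:rate} without knowledge of $s$ or $\eps$. The procedure learns from the comparison groups, but its error guarantee makes no assumption on their distributions or on how many of them are null.

\paragraph{A polynomial cost of using valid $p$-values.}
For procedures that also control the type I error of each hypothesis, we show that the optimal rate is \eqref{eq:rate} with $\sqrt{nms}$ replaced by $\sqrt{nm}$. The lower bound applies to the Benjamini-Hochberg procedure with any valid $p$-values, even ones computed from all the data. Such procedures can need order $\sqrt d$ times more reference data than necessary.

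\subsection{Notations}

We write $[K]=\{1,\ldots,K\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. Distributions on $[d]$ are identified with vectors of probabilities. Products, ratios and inequalities of vectors are taken coordinatewise. For a positive vector $w$, let $\langle u,v\rangle_w=\sum_x u(x)v(x)/w(x)$ and $\|u\|_w^2=\langle u,u\rangle_w$. The Euclidean norm is $\|\cdot\|_2$. Total variation distance and Kullback-Leibler divergence are denoted by $\TV$ and $\KL$. We fix $\alpha,\beta\in(0,1/10]$. All constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, are positive and depend only on $\alpha$ and $\beta$.

\subsection{Problem setup}

Let $d,K\ge2$. We observe $K+1$ independent samples with values in $[d]$. Sample $0$, the reference, consists of $n$ i.i.d.\ draws from $P_0=P$. For $k\in[K]$, sample $k$ consists of $m$ i.i.d.\ draws from $P_k$. We call $(P,P_1,\ldots,P_K)$ a \emph{configuration}, and write $I_0=\{k\in[K]:P_k=P\}$ and $I_1=[K]\setminus I_0$.

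A procedure, possibly randomized, outputs a set $\cR\subset[K]$. Its false discovery proportion is $\FDP(\cR)=|\cR\cap I_0|/(|\cR|\vee1)$. For an integer $1\le s\le K/2$ and $\eps\in(0,1]$, let $\Theta(s,\eps)$ be the set of configurations with $|I_1|=s$ and $\TV(P_k,P)\ge\eps$ for all $k\in I_1$. The non-null distributions may be equal, unrelated, or anything in between.

\begin{definition}
A procedure is \emph{valid} if $\E\,\FDP(\cR)\le\alpha$ under every configuration. It is \emph{powerful at $(s,\eps)$} if $\E|\cR\cap I_1|/s\ge1-\beta$ under every configuration in $\Theta(s,\eps)$.
\end{definition}

Since validity is also required outside $\Theta(s,\eps)$, a procedure cannot simply treat the majority of the groups as null.

\subsection{Related work}

The multiple testing problem is that of \citet{lee2025}, whose $p$-values build on \citet{lee2024}. \citet{fithian2022} treat the same design by conditional calibration. These works establish error control, and do not give minimax rates. With one observation per group, the problem is conformal outlier detection \citep{bates2023}. For that case, \citet{mary2022} study the reference size needed to match the Benjamini-Hochberg procedure with a known null. Minimax theory for the false discovery rate has mostly concerned sequence models \citep{rabinovich2020,abraham2024}, including models with an unknown null distribution \citep{roquain2022}.

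The closest rates come from distribution testing, where a single decision is made. Sharp two-sample rates are due to \citet{chan2014}, \citet{bv2015} and \citet{dk2016}, with the dependence on the error probability found by \citet{dgkpp2021}. The last term of \eqref{eq:rate} is the rate of the latter for testing one group, at error probability $s/K$, against $N$ observations known to come from $P$. No such sample is available in our setting. \citet{levi2013} and \citet{dgkpp2021} study the global null that a collection of distributions coincide.

\citet{gp2024} and \citet{ghp2023} determine the complexity of likelihood-free hypothesis testing, in which a sample is \emph{known} to come from one of two sampled distributions. They show that this sample can be small if the other two are large. That tradeoff is the origin of the middle term of \eqref{eq:rate}. In our problem, there are up to $K$ distinct distributions with unknown group memberships, and error control must hold whether or not the reference matches any of them. Using a small trusted sample to choose among candidates obtained from untrusted data is also the idea of semi-verified learning \citep{charikar2017}.

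Finally, it is known that false discovery rate control needs validity only on average over the hypotheses. This is formalized by compound $p$-values and e-values \citep{ignatiadis2024,barber2025}. In particular, \citet{ignatiadis2024} show that every valid procedure can be written as the e-BH procedure of \citet{wang2022} applied to compound e-values. Our results give a polynomial minimax gap between compound and ordinary e-values.

\section{Methodology and theoretical results}

After recalling batch conformal $p$-values, we determine the limits of two standard approaches. We then present our procedure and its optimality, and work out some special cases. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Review of batch conformal p-values}

We need only the median version, with equal sample sizes. Take $\ell$ reference scores and $\ell$ comparison scores, where $\ell$ is even, and set $\eta=\ell/2$. Let $Z$ be the number of reference scores strictly below the $\eta$-th smallest comparison score. The batch conformal $p$-value of \citet{lee2025} is
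\begin{equation}\label{eq:bc}
p=\sum_{i=Z+1}^{\ell+1}\binom{i+\eta-2}{\eta-1}\binom{2\ell-i-\eta+1}{\ell-\eta}\Big/\binom{2\ell}{\ell}=\PP(Z'\ge Z\mid Z),
\end{equation}
where $Z'$ is the same count computed from $2\ell$ independent uniform variables. If all scores are i.i.d., then $\PP(p\le\delta)\le\delta$ for every $\delta$. This remains true with ties, since breaking them at random can only increase $Z$.

\subsection{Existing methods}

\subsubsection{Comparing each group with the reference separately}

Call a procedure \emph{pairwise} if $\cR\subset\{k:p_k\le\alpha\}$, where $p_k$ is a valid, possibly randomized, $p$-value for $H_k$ computed from samples $0$ and $k$ only. The method of \citet{lee2025} is pairwise, also when its score and quantile are tuned on splits of these two samples. Pairwise procedures inherit the known two-sample lower bound \citep{bv2015,dk2016}.

\begin{proposition}\label{prop:pair}
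If a pairwise procedure is powerful at $(s,\eps)$, then
\[
\eps^2\gtrsim 1\wedge\frac{d}{(n\wedge m)\sqrt{d\wedge(n+m)}}.
\]
\end{proposition}

\subsubsection{Pooling the data while keeping each test valid}

One can let each test use all the data, for instance to learn its score. Call a procedure \emph{marginal} if $\PP(k\in\cR)\le\alpha$ under every configuration and for every $k\in I_0$. The Benjamini-Hochberg procedure with any valid $p$-values is marginal, as it rejects only $p$-values that are at most $\alpha$. So are the e-BH procedure with ordinary e-values and all procedures with family-wise error rate at most $\alpha$. Conditional calibration is marginal too, since it ensures $\E[\one\{k\in\cR\}/(|\cR|\vee1)]\le\alpha/K$ for each null. The next result gives the best rate in this class.

\begin{theorem}[Minimax rate of marginal procedures]\label{thm:marg}
With $D$ and $L$ as in \eqref{eq:DL}, let
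\[
\psi_{\mathrm{marg}}=\frac1n+\frac{D}{\sqrt{nm}}+\frac{D\sqrt L+L}{m}.
\]
There are constants $c,C$ and a valid marginal procedure that is powerful at every $(s,\eps)$ with $\eps^2\ge C\psi_{\mathrm{marg}}$. Conversely, if a valid marginal procedure is powerful at $(s,\eps)$, then $\eps^2\ge c(\psi_{\mathrm{marg}}\wedge1)$.
\end{theorem}

To improve on this rate, a procedure must justify its discoveries collectively.

\subsection{Proposed method: screening against a baseline, checking against the reference}

Our procedure forms a list of candidates without testing any group against the reference, and then decides whether the list is safe to report. Divide each sample into ten folds of equal size, discarding any remainder. If $n\wedge m<10$, we make no discoveries. A superscript $[f]$ marks a quantity computed from fold $f$. There are three components.

\paragraph{Pooled frequencies.}
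For nonempty $A\subset[K]$, let $\hat P_A^{[f]}$ be the empirical distribution of fold $f$, pooled over the groups in $A$. Its mean is $P_A=|A|^{-1}\sum_{k\in A}P_k$. We write $\hat P_k^{[f]}$ when $A=\{k\}$.

\paragraph{Weights.}
For nonempty $A\subset[K]$, retain the observations of fold $f$ independently. The retention probability is $1\wedge\frac dn$ for the reference, $1\wedge\frac{d}{m|A|}$ for groups in $A$, and $1\wedge\frac{d}{mK}$ for the other groups. Define
\[
W_A^{[f]}(x)=1+\#\{\text{retained observations equal to }x\}.
\]
Dividing by these weights reduces the noise from frequent symbols. This is a form of the flattening technique of \citet{dk2016}.

\paragraph{Tests.}
Given two samples $k\ne j$, a score $g:[d]\to\mathbb R$ and $\delta\in(0,1)$, define $\phi^{[f]}(k,j;g,\delta)\in\{0,1\}$ as follows. Let $t$ be the smaller of the two fold sizes, and let $\ell=32\lceil\log(2/\delta)\rceil$. If $t<\ell$, set $\phi=0$. Otherwise, take $\ell$ disjoint blocks of size $\lfloor t/\ell\rfloor$ from fold $f$ of each of the two samples, and average $g$ over each block. Compute \eqref{eq:bc}, with the averages from sample $j$ as reference scores and those from sample $k$ as comparison scores. Set $\phi=\one\{p\le\delta\}$. As in classifier-based tests \citep[see][]{ghp2023}, the score will be learned on other folds.

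\begin{algorithm}[ht]
\caption{Selection with a small reference sample}\label{alg}
{\bf Input:} The $K+1$ samples, and levels $\alpha,\beta$. Set $J_0=\lceil\log_2(2/\beta)\rceil$, $J=\lceil(4J_0/\alpha)\vee(24/\beta)\rceil$ and $\gamma=1/J$. Carry out $J_0$ runs of the steps below, with the same folds and independent randomization.

\smallskip
{\bf Step 1 (screening):} Draw a \emph{baseline} $o$ uniformly from $[K]$. For $k\in[K]\setminus\{o\}$, let $g_k=(\hat P_k^{[2]}-\hat P_o^{[2]})/W_{\{k\}}^{[1]}$. For $i=0,\ldots,\lceil\log_2(2K)\rceil$, let
\[
S_i=\{k\in[K]\setminus\{o\}:\phi^{[3]}(k,o;g_k,\gamma^24^{-i})=1\}.
\]
Let $S$ be the union of those $S_i$ with $|S_i|\ge2^{-i}K$.

\smallskip
{\bf Step 2 (clustering):} If $S=\emptyset$, the run outputs $\emptyset$. Otherwise, draw \emph{anchors} $a_1,\ldots,a_J$ independently and uniformly from $S$. For $a\in\{o,a_1,\ldots,a_J\}$, let
\[
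\cC(a)=\{a\}\cup\Big\{k\in[K]\setminus\{a\}:\phi^{[6]}\big(k,a;(\hat P_k^{[5]}-\hat P_a^{[5]})/W_S^{[4]},\gamma\big)=0\Big\}.
\]

{\bf Step 3 (checking):} An anchor $a$ is \emph{cleared} if
\[
|\cC(a)\cap S|<\frac{\gamma|S|}{2}\qquad\text{or}\qquad\phi^{[9]}\big(a,0;(\hat P_{\cC(a)\cap S}^{[8]}-\hat P_{\cC(o)}^{[8]})/W_S^{[7]},\gamma\big)=1.
\]
The run outputs $S$ if all anchors are cleared, and $\emptyset$ otherwise.

\smallskip
{\bf Return:} The union $\cR$ of the outputs of the $J_0$ runs.
\end{algorithm}

Algorithm~\ref{alg} combines these components. Step 1 is a dyadic version of a step-up rule with quadratic critical values, which tolerates arbitrary dependence \citep[see][]{blanchard2008}. Step 3 clears an anchor if few candidates resemble it, or if it differs from the reference in a score learned from those that do. The tenth fold is used only for Theorem~\ref{thm:marg}.

\begin{theorem}[Main result: minimax rate under false discovery rate control]\label{thm:main}
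There are constants $c,C$ such that the following hold for all $n,m\ge1$ and $d,K\ge2$, with $\psi$ as in \eqref{eq:rate}.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} has false discovery rate at most $\alpha$ under every configuration.
\item[(ii)] Algorithm~\ref{alg} is powerful at every $(s,\eps)$ with $\eps^2\ge C\psi$.
\item[(iii)] If a valid procedure, which may depend on $s$ and $\eps$, is powerful at $(s,\eps)$, then $\eps^2\ge c(\psi\wedge1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[The null groups are needed for power]\label{rem:nulls}
Suppose that power were required when all $K$ groups are at distance at least $\eps\le1/8$ from $P$. Then every valid procedure would need $n\gtrsim D/\eps^2\ge\sqrt d/\eps^2$; see Appendix~\ref{sec:rest}. A small reference can confirm a candidate for $P$, but the null groups have to supply that candidate.
\end{remark}

The main difficulty in part (ii) is that the non-null distributions need not form well-separated clusters. Each $\cC(a)$ can contain groups that differ from $a$, and a few distant members could spoil the pooled score. Lemma~\ref{lem:cluster} shows that the chance of joining a cluster decays quickly enough with distance to keep the cluster average close to $P_a$. The distance is measured in a weighted norm adapted to the whole candidate list, so that the same norm also governs the test in Step 3. All the lower bounds follow from one information inequality, Lemma~\ref{lem:kl}.

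\subsection{Special cases}

\paragraph{A reference size that does not depend on the dimension.}
Even if $P$ were known, each group would need order $\sqrt d/\eps^2$ observations \citep{paninski2008}. At this group size, the three classes of procedures have very different requirements.

\begin{corollary}\label{cor}
There are constants $\eps_0,C_1,C_2$ such that the following holds. Let $\eps\le\eps_0$, $d\ge C_2\eps^{-4}$, $m=\lceil C_1\sqrt d/\eps^2\rceil$, $K\ge\sqrt d$ and $K/10\le s\le K/2$. The smallest $n$ for which a valid procedure can be powerful at $(s,\eps)$ satisfies
\[
\begin{array}{ll}
n\asymp1/\eps^2&\text{among all procedures},\\[2pt]
n\asymp\sqrt d/\eps^2&\text{among marginal procedures},\\[2pt]
n\gtrsim d&\text{among pairwise procedures}.
\end{array}
\]
\end{corollary}

\paragraph{Equal sample sizes.}
If $n=m$ and $s\asymp K$, then $\psi\asymp D/m$. For small $\eps$, the required size of each sample is therefore of order
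\[
\frac{\sqrt d}{\eps^2}+\frac{d^{2/3}}{K^{1/3}\eps^{4/3}}.
\]
This decreases as hypotheses are added. It matches the number of observations per group needed merely to test the global null for a collection of $K$ distributions \citep[Theorem 1.4]{dgkpp2021}.

\paragraph{Two comparison groups.}
For $K=2$ and $s=1$, we have $\psi\asymp1/n+D/\sqrt{nm}+D/m$. This agrees with the sample complexity region of likelihood-free hypothesis testing \citep{gp2024,ghp2023}.

\paragraph{Continuous data.}
On a general sample space, Algorithm~\ref{alg} can be applied to any fixed partition into $d$ cells. It remains valid, since true nulls remain true after binning. Suppose that all distributions have $\Lambda$-Lipschitz densities on $[0,1]^p$. Binning into cubes of diameter at most $\eps/(2\Lambda)$ lowers total variation distances by at most $\eps/2$, and takes order $\eps^{-p}$ cells for fixed $p$ and $\Lambda$. Let $m$ be a large enough multiple of $\eps^{-2-p/2}$, let $K\ge\eps^{-p/2}$, and let $K/10\le s\le K/2$. Then Theorem~\ref{thm:main} shows that a reference of the parametric size $O(\eps^{-2})$ suffices. A single two-sample test needs order $\eps^{-2-p/2}$ observations in each sample \citep[see][]{gp2024}.

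\section{Discussion}

We have determined how the reference size, the group size and the number of groups trade off when selecting distributions that differ from a reference. The comparison groups can supply nearly all the information about $P$, without being trusted for error control. The full gain is available only to procedures that give up a type I error guarantee for each hypothesis. Accordingly, the output of Algorithm~\ref{alg} should be interpreted as a list, and not as a set of individually certified findings.

Our results concern rates. The sample splitting and the constants in Algorithm~\ref{alg} were chosen for a simple proof, and we have not evaluated it numerically. A version that is efficient at moderate sample sizes would be useful. Two theoretical questions also remain. What is the rate when the fraction of nulls tends to zero? Does the rate change if power for the $\eps$-separated groups is required in the presence of other non-nulls arbitrarily close to $P$? Our error guarantee covers both situations, but our power guarantee does not.

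\begin{thebibliography}{99}\small

\bibitem[Abraham et~al.(2024)]{abraham2024}
K.~Abraham, I.~Castillo, and E.~Roquain. Sharp multiple testing boundary for sparse sequences. \emph{Annals of Statistics}, 2024.

\bibitem[Barber and Samworth(2025)]{barber2025}
R.~F. Barber and R.~J. Samworth. False discovery rate control with compound p-values. arXiv:2507.21465, 2025.

\bibitem[Bates et~al.(2023)]{bates2023}
S.~Bates, E.~Cand\`es, L.~Lei, Y.~Romano, and M.~Sesia. Testing for outliers with conformal p-values. \emph{Annals of Statistics}, 2023.

\bibitem[Batu et~al.(2013)]{batu2013}
T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White. Testing closeness of discrete distributions. \emph{Journal of the ACM}, 2013.

\bibitem[Benjamini and Hochberg(1995)]{bh1995}
Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B}, 1995.

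\bibitem[Bhattacharya and Valiant(2015)]{bv2015}
B.~Bhattacharya and G.~Valiant. Testing closeness with unequal sized samples. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Blanchard and Roquain(2008)]{blanchard2008}
G.~Blanchard and E.~Roquain. Two simple sufficient conditions for FDR control. \emph{Electronic Journal of Statistics}, 2008.

\bibitem[Chan et~al.(2014)]{chan2014}
S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014.

\bibitem[Charikar et~al.(2017)]{charikar2017}
M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In \emph{STOC}, 2017.

\bibitem[Diakonikolas et~al.(2021)]{dgkpp2021}
I.~Diakonikolas, T.~Gouleakis, D.~M. Kane, J.~Peebles, and E.~Price. Optimal testing of discrete distributions with high probability. In \emph{STOC}, 2021. arXiv:2009.06540.

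\bibitem[Diakonikolas and Kane(2016)]{dk2016}
I.~Diakonikolas and D.~M. Kane. A new approach for testing properties of discrete distributions. In \emph{FOCS}, 2016.

\bibitem[Fithian and Lei(2022)]{fithian2022}
W.~Fithian and L.~Lei. Conditional calibration for false discovery rate control under dependence. \emph{Annals of Statistics}, 2022.

\bibitem[Gerber et~al.(2023)]{ghp2023}
P.~R. Gerber, Y.~Han, and Y.~Polyanskiy. Minimax optimal testing by classification. In \emph{COLT}, 2023. arXiv:2306.11085.

\bibitem[Gerber and Polyanskiy(2024)]{gp2024}
P.~R. Gerber and Y.~Polyanskiy. Likelihood-free hypothesis testing. \emph{IEEE Transactions on Information Theory}, 2024. arXiv:2211.01126.

\bibitem[Ignatiadis et~al.(2024)]{ignatiadis2024}
N.~Ignatiadis, R.~Wang, and A.~Ramdas. Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812, 2024.

\bibitem[Lee et~al.(2024)]{lee2024}
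Y.~Lee, E.~Tchetgen Tchetgen, and E.~Dobriban. Batch predictive inference. arXiv:2409.13990, 2024.

\bibitem[Lee et~al.(2025)]{lee2025}
Y.~Lee, E.~Dobriban, and E.~Tchetgen Tchetgen. Finding distributions that differ, with false discovery rate control. arXiv:2505.13769, 2025.

\bibitem[Levi et~al.(2013)]{levi2013}
R.~Levi, D.~Ron, and R.~Rubinfeld. Testing properties of collections of distributions. \emph{Theory of Computing}, 2013.

\bibitem[Mary and Roquain(2022)]{mary2022}
D.~Mary and E.~Roquain. Semi-supervised multiple testing. \emph{Electronic Journal of Statistics}, 2022.

\bibitem[Paninski(2008)]{paninski2008}
L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 2008.

\bibitem[Rabinovich et~al.(2020)]{rabinovich2020}
M.~Rabinovich, A.~Ramdas, M.~I. Jordan, and M.~J. Wainwright. Optimal rates and trade-offs in multiple testing. \emph{Statistica Sinica}, 2020.

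\bibitem[Roquain and Verzelen(2022)]{roquain2022}
E.~Roquain and N.~Verzelen. False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Annals of Statistics}, 2022.

\bibitem[Wang and Ramdas(2022)]{wang2022}
R.~Wang and A.~Ramdas. False discovery rate control with e-values. \emph{Journal of the Royal Statistical Society, Series B}, 2022.

\end{thebibliography}

\appendix
\section{Proofs of theorems}\label{sec:proofs}

\subsection{Supporting lemmas}

In this subsection, $n\wedge m\ge10$. We write
\[
b=(d\wedge N)^{-1/2},\qquad\rho=\eps/\sqrt d,\qquad\text{so that}\qquad b\ge\rho,\qquad b/\rho^2=D/\eps^2.
\]
Unindexed sums run over $x\in[d]$. We often use that $\|u/w\|_2\le\|u\|_w$ when $w\ge1$.

\begin{lemma}[Properties of the weights]\label{lem:w}
Fix a nonempty set $F\subset[K]$. Let $w=W_F^{[f]}$ and $\bw=\E w$.
\begin{enumerate}
\item[(a)] We have $\E w^{-2}\le6\bw^{-2}$, and hence $\E w^{-1}\le\sqrt6\,\bw^{-1}$.
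\item[(b)] For every fixed $u\ne0$, we have $\E\|u\|_w^{-2}\le\|u\|_{\bw}^{-2}$.
\item[(c)] Under a configuration in $\Theta(s,\eps)$,
\[
\bw\gtrsim(d\wedge N)P+(d\wedge mK)P_{[K]}+(d\wedge m|F|)P_F.
\]
Moreover, $\|P/\bw\|_2\lesssim b$, and $\|P_k-P\|_{\bw}\ge\rho$ for all $k\in I_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The count $M=w(x)-1$ is a sum of independent Bernoulli variables. With $\lambda=\E M$, it satisfies $\E z^M\le e^{-\lambda(1-z)}$ for $z\in[0,1]$. Therefore
\[
\E\frac1{(M+1)^2}\le\E\frac2{(M+1)(M+2)}=2\int_0^1(1-z)\E z^M\,dz\le\frac2{\lambda^2}.
\]
The left side is also at most one, and $1\wedge(2/\lambda^2)\le6/(1+\lambda)^2$.

(b) By the Cauchy-Schwarz inequality, $\|u\|_{\bw}^4\le\|u\|_w^2\sum u^2w/\bw^2$. The last sum has mean $\|u\|_{\bw}^2$.

(c) Every comparison observation in the fold is retained with probability at least $1\wedge\frac d{mK}$. Hence
\[
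\bw\gtrsim(d\wedge n)P+(d\wedge mK)P_{[K]}+(d\wedge m|F|)P_F.
\]
Since $s\le K/2$, we have $P_{[K]}\ge P/2$, which gives the first claim. It follows that $\sum P^2/\bw^2\le\sum P\cdot(P/\bw)\lesssim b^2$. Finally, $\sum\bw\le d+3d/10\le2d$. The Cauchy-Schwarz inequality then gives $\|P_k-P\|_{\bw}^2\ge(2\eps)^2/(2d)\ge\rho^2$.
\end{proof}

Every test in Algorithm~\ref{alg} has the form
\begin{equation}\label{eq:test}
\phi=\phi\big(k,j;(\hat P_A-\hat P_B)/w,\delta\big),
\end{equation}
where the weights, the frequencies and the test use three different folds. If $P_k=P_j$, then the block averages are i.i.d.\ given all other folds and the randomization. In that case, the conditional probability that $\phi=1$ is at most $\delta$. The next two lemmas bound the type II error. The numbers $t$ and $\ell$ are those in the definition of the test.

\begin{lemma}[Type II error with fixed weights]\label{lem:fixed}
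In \eqref{eq:test}, let $A$, $B$ and $w\ge1$ be fixed. Suppose that $t\ge\ell$ and $m(|A|\wedge|B|)\gtrsim r$. Write
\[
u=P_A-P_B,\quad U=P_A+P_B,\quad v=P_k-P_j,\quad V=P_k+P_j.
\]
If $\tau=\langle u,v\rangle_w>0$, then
\[
\PP(\phi=0)\lesssim\frac{\Xi(w)}{\tau^2},\qquad\text{where}\quad\Xi(w)=\sum\frac1{w^2}\Big(\frac{v^2U}{r}+\frac{\ell u^2V}{t}+\frac{\ell UV}{rt}\Big).
\]
\end{lemma}

\begin{proof}
Condition on the score $g$, and suppose that $\hat\tau=\sum gv>0$. Consider the midpoint of $\sum gP_j$ and $\sum gP_k$. Call a block from sample $k$ bad if its average is at most the midpoint. Call a block from sample $j$ bad if its average is at least the midpoint. Blocks have size at least $t/(2\ell)$. By Chebyshev's inequality, each is therefore bad with probability at most $\pi=8\ell\sum g^2V/(t\hat\tau^2)$.

By Markov's inequality, with probability at least $1-6\pi$, fewer than $\ell/2$ blocks from sample $k$ and at most $\ell/4$ blocks from sample $j$ are bad. In that case $Z\ge3\ell/4$ in \eqref{eq:bc}. For uniform scores, $Z'\ge3\ell/4$ requires that $[0,5/8]$ contain either fewer than $\ell/2$ comparison scores or at least $3\ell/4$ reference scores. Hoeffding's inequality thus gives $p\le2e^{-\ell/32}\le\delta$. We conclude that $\PP(\phi=0\mid g)\le6\pi$.

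For any fixed vector $y$, independence of the observations gives $\mathrm{Var}(\sum y\hat P_A)\lesssim\sum y^2P_A/r$, and likewise for $B$. The variance of a difference is at most twice the sum of the variances, so $A$ and $B$ may overlap. Thus
\[
\E\hat\tau=\tau,\qquad\mathrm{Var}(\hat\tau)\lesssim\frac1r\sum\frac{v^2U}{w^2},\qquad\E g^2\lesssim\frac{u^2+U/r}{w^2}.
\]
Bound $\PP(\hat\tau<\tau/2)$ by Chebyshev's inequality, and take the expectation of $6\pi$ on the complementary event.
\end{proof}

\begin{lemma}[Type II error with random weights]\label{lem:power}
Consider a configuration in $\Theta(s,\eps)$. In \eqref{eq:test}, let $k\in I_1$ and $P_j=P$, let $A$ and $B$ be fixed, and let $w$ be as in Lemma~\ref{lem:w}. Put $\chi=\|P_k-P\|_{\bw}$. Suppose that some $r\ge m$ and $\xi\in(0,1]$ satisfy
\begin{gather}
m(|A|\wedge|B|)\gtrsim r,\qquad(d\wedge r)(P+P_A+P_B)\lesssim\bw,\label{eq:c1}\\
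\|P_A-P_k\|_{\bw}+\|P_B-P\|_{\bw}\le\xi\chi,\qquad\frac{\ell}{t\eps^2}+\frac{\ell D^2}{tr\eps^4}\le\xi.\label{eq:c2}
\end{gather}
Then $\PP(\phi=0)\lesssim\xi^{1/3}$.
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:fixed}. By \eqref{eq:c2}, we have $t\ge\ell$, $\|u-v\|_{\bw}\le\xi\chi$ and $\|u\|_{\bw}\le2\chi$. Let $z=1/(d\wedge r)$, so that $P+U\lesssim z\bw$. Since $V\le2P+|v|$ and $|u|\le U$,
\[
\sum\frac{v^2U}{\bw^2}\lesssim z\chi^2,\qquad\sum\frac{u^2V}{\bw^2}\lesssim z\|u\|_{\bw}^2+z\sum\frac{|u||v|}{\bw}\lesssim z\chi^2.
\]
Also, $U\le2P+|P_A-P|+|P_B-P|$. Lemma~\ref{lem:w}(c) therefore gives
\[
\sum UV/\bw^2\le\|U/\bw\|_2\|V/\bw\|_2\lesssim b^2+\chi^2.
\]
Now use $t\le m\le r$, $\chi\ge\rho$, $z\le1/d+1/r$ and $b\ge\rho$ to obtain
\[
\frac{\Xi(\bw)}{\chi^4}\lesssim\frac\ell t\Big(\frac1{d\rho^2}+\frac1{r\rho^2}+\frac{b^2}{r\rho^4}\Big)\lesssim\frac\ell t\Big(\frac1{\eps^2}+\frac{D^2}{r\eps^4}\Big)\le\xi.
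\]
By Lemma~\ref{lem:w}(a), $\E\,\Xi(w)\lesssim\xi\chi^4$.

Let $\lambda=\xi^{1/3}$. Markov's inequality, with parts (b) and (a) of Lemma~\ref{lem:w}, gives
\[
\PP(\|v\|_w^2<\lambda\chi^2)\le\lambda,\qquad\PP(\|u-v\|_w^2>\lambda\chi^2/4)\lesssim\xi^2/\lambda\le\lambda.
\]
Outside these two events, $\tau\ge\|v\|_w(\|v\|_w-\|u-v\|_w)\ge\lambda\chi^2/2$. Applying Lemma~\ref{lem:fixed} given $w$, we find $\PP(\phi=0)\lesssim\lambda+\xi/\lambda^2=2\lambda$.
\end{proof}

\begin{lemma}[Clusters stay close to their anchors]\label{lem:cluster}
Consider a configuration in $\Theta(s,\eps)$ with $\psi\le\kappa\eps^2$, where $\kappa$ is below a sufficiently small constant. Fix a nonempty set $S$ and a group $a\in[K]$, and form $\cC(a)$ as in Step 2. Let
\[
\bw=\E W_S^{[4]},\qquad h=\rho\vee\|P_a-P\|_{\bw},\qquad\Delta_k=\|P_k-P_a\|_{\bw}.
\]
Then, for every fixed nonempty $F\subset[K]$,
\[
\PP\Big(\sum_{k\in F\cap\cC(a)}\Delta_k>\kappa^{1/8}h|F|\Big)\lesssim\kappa^{1/8}.
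\]
\end{lemma}

\begin{proof}
Since $L\ge\log2$, we have $D/m\lesssim\kappa\eps^2$. Equivalently, $b/m\lesssim\kappa\rho^2$. As $b\ge\rho$, this also gives $1/m\lesssim\kappa\rho$. Hence
\begin{equation}\label{eq:small}
1/m\lesssim\kappa h,\qquad(b+h)/m\lesssim\kappa h^2.
\end{equation}
The tests in Step 2 have $t\asymp m\gtrsim1/\kappa$ and $\ell\lesssim1$, so $t\ge\ell$.

Write $w=W_S^{[4]}$ and $G=\|P_a/w\|_2$. By Lemma~\ref{lem:w}, $\E G^2\lesssim\|P_a/\bw\|_2^2\lesssim(b+h)^2$. The event $E=\{G\le\kappa^{-1/2}(b+h)\}$ thus satisfies $\PP(E^c)\lesssim\kappa$.

Fix $k$ with $\Delta_k>0$, and let $\omega=\|P_k-P_a\|_w$. Given $w$, apply Lemma~\ref{lem:fixed} with $u=v=P_k-P_a$, $U=V$, $r=m$ and $\tau=\omega^2$. Since $V\le2P_a+|v|$, we have $\max_xV(x)/w(x)\le\|V/w\|_2\le2G+\omega$. It follows that
\[
\frac{\Xi(w)}{\tau^2}\lesssim y+y^2,\qquad\text{where}\quad y=\frac{G+\omega}{m\omega^2}.
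\]
As $1\wedge(y+y^2)\le2y$, we get $\PP(k\in\cC(a)\mid w)\lesssim y$. By \eqref{eq:small} and Lemma~\ref{lem:w}(b),
\[
\PP(\{k\in\cC(a)\}\cap E)\lesssim\sqrt\kappa\,h^2\,\E\omega^{-2}+\kappa h\,\E\omega^{-1}\le\frac{\sqrt\kappa\,h^2}{\Delta_k^2}+\frac{\kappa h}{\Delta_k}.
\]
Use this bound when $\Delta_k>\kappa^{1/4}h$, and the trivial bound otherwise. In both cases,
\[
\Delta_k\,\PP(\{k\in\cC(a)\}\cap E)\lesssim\kappa^{1/4}h.
\]
Summing over $k\in F$ and applying Markov's inequality on $E$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{sec:valid}

The false discovery proportion of a union is at most the sum of those of its parts. Since $4\gamma J_0\le\alpha$, it suffices to show that one run has false discovery rate at most $4\gamma$.

Condition on the baseline and on $S$, which are independent of folds 4 to 9. Let $\varphi=\FDP(S)$. If $\varphi\le\gamma$, the bound is immediate, so suppose that $\varphi>\gamma$. With probability $(1-\varphi)^J$, no anchor is null. Otherwise, condition on the anchors, and let $a$ be the first null one.

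Each null group lies outside $\cC(a)$ with probability at most $\gamma$, because its distribution equals $P_a$. If $|\cC(a)\cap S|<\gamma|S|/2$, then more than half of the $\varphi|S|$ nulls in $S$ lie outside $\cC(a)$. By Markov's inequality, this has probability at most $2\gamma$. Since $P_a=P$, the test in Step 3 rejects with probability at most $\gamma$. Thus $a$ is cleared with probability at most $3\gamma$. Given the baseline and $S$, the false discovery rate of the run is at most
\[
\varphi(1-\varphi)^J+3\gamma\le1/J+3\gamma=4\gamma.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:power}

Fix a configuration in $\Theta(s,\eps)$, and suppose that $\psi\le\kappa\eps^2$. Below, $o(1)$ denotes a quantity bounded in absolute value by a function of $(\kappa,\alpha,\beta)$ that tends to zero with $\kappa$. We first analyze one run, conditionally on a null baseline $o$.

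\paragraph{Screening.}
A null group belongs to $S_i$ with probability at most $\gamma^24^{-i}$. Hence
\begin{equation}\label{eq:screen}
\E\,\FDP(S)\le\sum_i\frac{\E|S_i\cap I_0|}{2^{-i}K}\le2\gamma^2.
\end{equation}
The probability that some anchor is null is therefore at most $2\gamma^2J=2\gamma$.

Let $i^*$ be the smallest integer with $2^{-i^*}K\le s/2$. Then $i^*\le\lceil\log_2(2K)\rceil$ and $2^{i^*}<4K/s$, so the tests defining $S_{i^*}$ have $\ell\lesssim L$. For $k\in I_1$, apply Lemma~\ref{lem:power} with $A=\{k\}$, $B=\{o\}$, $r=m$ and $t\asymp m$. Condition \eqref{eq:c1} holds by Lemma~\ref{lem:w}(c). In \eqref{eq:c2}, the first left side is zero, and the second is of order at most
\[
\frac{L}{m\eps^2}+\frac{LD^2}{m^2\eps^4}\le\kappa+\kappa^2.
\]
Thus $\E|I_1\setminus S_{i^*}|/s=o(1)$. With probability $1-o(1)$, we then have $|S_{i^*}|\ge s/2\ge2^{-i^*}K$, so that $S\supset S_{i^*}$. In particular,
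\begin{equation}\label{eq:recall}
\E|I_1\setminus S|/s=o(1),\qquad\PP(|S\cap I_1|<s/2)=o(1).
\end{equation}

\paragraph{Clustering.}
Condition on $S$ and the anchors. Suppose that $|S|\ge s/2$ and that all anchors are non-null. The weights $W_S^{[4]}$ and $W_S^{[7]}$ have the same conditional mean $\bw$. For each anchor $a$, let $\chi_a=\|P_a-P\|_{\bw}\ge\rho$.

Each null group lies outside $\cC(o)$ with probability at most $\gamma$. With probability at least $1-2\gamma$, we thus have $|\cC(o)|\ge|I_0|/2\ge K/4$. Apply Lemma~\ref{lem:cluster} to $o$ with $F=[K]$, and to each of the $J$ anchors with $F=S$. With probability at least $1-2\gamma-o(1)$, the following hold for every anchor $a$:
\begin{equation}\label{eq:good}
|\cC(o)|\ge\frac K4,\qquad\sum_{k\in\cC(o)}\|P_k-P\|_{\bw}\le\kappa^{1/8}\rho K,\qquad\sum_{k\in\cC(a)\cap S}\|P_k-P_a\|_{\bw}\le\kappa^{1/8}\chi_a|S|.
\end{equation}

\paragraph{Checking.}
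Condition further on clusters satisfying \eqref{eq:good}. They are independent of folds 7 to 9. Fix an anchor $a$, and put $A=\cC(a)\cap S$ and $B=\cC(o)$. If $|A|<\gamma|S|/2$, then $a$ is cleared.

Otherwise, $|A|\wedge|B|\gtrsim s$, $P_A\le(2/\gamma)P_S$ and $P_B\le4P_{[K]}$. By Lemma~\ref{lem:w}(c), condition \eqref{eq:c1} holds with $r=sm$. The triangle inequality and \eqref{eq:good} give
\[
\|P_A-P_a\|_{\bw}+\|P_B-P\|_{\bw}\le(2/\gamma+4)\kappa^{1/8}\chi_a.
\]
The test in Step 3 has $\ell\lesssim1$ and $t\asymp n\wedge m$, so
\begin{equation}\label{eq:check}
\frac{\ell}{t\eps^2}+\frac{\ell D^2}{tr\eps^4}\lesssim\frac1{n\eps^2}+\frac1{m\eps^2}+\frac{D^2}{nms\,\eps^4}+\frac{D^2}{m^2\eps^4}\lesssim\kappa.
\end{equation}
By Lemma~\ref{lem:power}, $a$ is cleared with probability $1-o(1)$. A union bound covers all $J$ anchors.

\paragraph{Conclusion.}
A run with a null baseline outputs $S$ with probability at least $1-4\gamma-o(1)$. By \eqref{eq:recall}, the expected fraction of $I_1$ that it outputs is also at least $1-4\gamma-o(1)$. The baselines are independent of the data, and all of them are non-null with probability at most $2^{-J_0}\le\beta/2$. Hence
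\[
\E|\cR\cap I_1|/s\ge1-\beta/2-4\gamma-o(1).
\]
Since $\gamma\le\beta/24$, this is at least $1-\beta$ for a small enough constant $\kappa$. Take $C=1/\kappa$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}\label{sec:lower}

We may assume that $\eps\le1/8$, since the bound is otherwise trivial. Our prior combines the random signs of \citet{paninski2008} with shared heavy symbols, as in two-sample lower bounds \citep{batu2013,chan2014,dk2016}.

Let $q=\lfloor d/2\rfloor$ and $\theta=4\eps\le1/2$. Identify $2q$ of the symbols with pairs $(c,y)\in[q]\times\{-1,1\}$, and call $c$ the \emph{cell} and $y$ the \emph{sign}. Given an integer $\nu\ge1$, draw cells $e_1,\ldots,e_{2\nu}$ independently and uniformly from $[q]$. For $\sigma\in\{-1,1\}^q\cup\{0\}$, let $Q_\sigma$ be the law of an observation generated in one of two ways, each with probability $1/2$:
\begin{itemize}
\item a \emph{light} observation has a uniform cell $c$ and a sign with mean $\theta\sigma_c$;
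\item a \emph{heavy} observation draws a uniform index $\iota\in[2\nu]$, and has cell $e_\iota$ and a uniform sign.
\end{itemize}
Then $Q_\sigma(c,y)-Q_0(c,y)=\theta\sigma_cy/(4q)$. Hence $\TV(Q_\sigma,Q_0)=\eps$ for every $\sigma\in\{-1,1\}^q$.

From now on, $\sigma,\sigma^1,\sigma^2,\ldots$ are uniform on $\{-1,1\}^q$, independent of each other and of the $e_\iota$. Observations are conditionally independent given all these variables, and their joint laws are averaged over them. Guarantees that hold under each configuration also hold after this averaging.

\begin{lemma}[Information inequality]\label{lem:kl}
Consider two joint laws $\mathbb A$ and $\mathbb B$ for $\nu$ observations. There are $t$ \emph{target} observations, drawn from $Q_\sigma$ under $\mathbb A$ and from $Q_0$ under $\mathbb B$. Under both laws, $r\ge0$ further observations are drawn from $Q_\sigma$, and each remaining one is drawn from a specified member of $\{Q_0,Q_{\sigma^1},Q_{\sigma^2},\ldots\}$. Then
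\[
\KL(\mathbb A\,\|\,\mathbb B)\lesssim\min\Big\{t\eps^2,\ t(r+t)\,\eps^4\,\frac{d\wedge\nu}{d^2}\Big\}.
\]
\end{lemma}

\begin{proof}
First reveal all cells and all non-target signs. These have the same joint law under $\mathbb A$ and $\mathbb B$. Then reveal the target signs one at a time. Under $\mathbb B$, each is uniform given the past. For a target $i$, let $\cF_i$ be the information revealed before its sign $y_i$, and let $\mu_i=\E[y_i\mid\cF_i]$. Here and below, expectations are under $\mathbb A$. The chain rule and the bound $\KL\le\chi^2$ give
\[
\KL(\mathbb A\,\|\,\mathbb B)\le\sum_{\text{targets }i}\E\mu_i^2.
\]

Fix $i$. If $i$ is light, let $Y$ be the number of light observations from $Q_\sigma$ that share its cell and whose signs were revealed earlier. Let $\Sigma$ be the sum of those signs. If $i$ is heavy, set $Y=\Sigma=0$. Note that $\E Y\le(r+t)/q$. Given $\cF_i$ and the types (light or heavy) of all observations, Bayes' rule shows that $y_i$ has mean $\theta\tanh(\Sigma\operatorname{artanh}\theta)$. Since $\Sigma$ is an integer and $\tanh$ is subadditive on $[0,\infty)$,
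\begin{equation}\label{eq:mu}
|\mu_i|\le\theta\,\E\big[1\wedge(\theta|\Sigma|)\,\big|\,\cF_i\big].
\end{equation}
In particular, $\mu_i^2\le\theta^2$, which proves the first bound.

Next, $\E[\Sigma^2\mid Y]\le Y+\theta^2Y^2$, and so $\E[1\wedge(\theta^2\Sigma^2)\mid Y]\le2\theta^2Y$. By \eqref{eq:mu} and Jensen's inequality,
\begin{equation}\label{eq:mu1}
\E\mu_i^2\le2\theta^4(r+t)/q.
\end{equation}

We now improve this bound when $\nu$ is small. By \eqref{eq:mu}, $|\mu_i|\le\theta^2\bar Y$, where $\bar Y=\E[Y\mid\cF_i]$. Let $M$ be the number of observations other than $i$ in the cell of $i$. It is $\cF_i$-measurable, and $Y\le M$. Therefore
\[
\E[\bar Y^2\one\{M\ge2\}]\le2\E[Y(M-1)]\le2(r+t)\nu/q^2.
\]
Indeed, $Y(M-1)$ counts the pairs $(j,l)$ such that $j$ is counted by $Y$ and $l\notin\{i,j\}$ lies in the same cell. When $i$ and $j$ are light, both match the cell of $l$ with probability $q^{-2}$.

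Suppose now that $M=1$. Let $c$ be the cell of $i$, and let $j$ be the other observation in it. Then $\bar Y=0$ unless $j$ is an earlier observation from $Q_\sigma$. In that case, $\bar Y$ is the conditional probability that both $i$ and $j$ are light.

To bound this probability, fix $j$, $c$ and the value of $y_j$. Condition on the revealed data, types and indices of the other $\nu-2$ observations, none of which lies in cell $c$. Under this conditioning, $\sigma_c$ is still uniform. Moreover, at least $\nu$ indices are unused, and their cells are still uniform. Consider the event that $i$ and $j$ both fall in $c$ and that $j$ has the given sign.
\begin{itemize}
\item It occurs with both observations light with probability $\frac14\cdot\frac1{q^2}\cdot\frac12$.
\item It occurs with both heavy, sharing one unused index, with probability at least $\frac14\cdot\frac{\nu}{(2\nu)^2}\cdot\frac1q\cdot\frac12$.
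\end{itemize}
The ratio of the first probability to the second is at most $4\nu/q$. Averaging over the other types and indices gives $\bar Y\le4\nu/q$ on $\{M=1\}$. Hence $\E[\bar Y^2\one\{M=1\}]\le(4\nu/q)\E Y\le4(r+t)\nu/q^2$.

Altogether, $\E\mu_i^2\le6\theta^4(r+t)\nu/q^2$. Combining this with \eqref{eq:mu1} and $q\ge d/3$ proves the second bound.
\end{proof}

Let $\cR$ be valid and powerful at $(s,\eps)$. We take $\nu=N$, so that $(d\wedge\nu)/d^2=D^{-2}$.

\paragraph{The terms involving the reference size.}
Fix $T\subset[K]$ with $|T|=s$. Let the groups in $T$ have distribution $Q_\sigma$, and let the others have distribution $Q_0$. Let the reference have distribution $Q_\sigma$ under $\mathbb A$, and $Q_0$ under $\mathbb B$. Consider $f=|\cR\cap T|/(|\cR|\vee1)\in[0,1]$.

Under $\mathbb A$, we have $f=\FDP(\cR)$, so $\E_{\mathbb A}f\le0.1$. Under $\mathbb B$, the configuration lies in $\Theta(s,\eps)$ and $f=\one\{\cR\ne\emptyset\}-\FDP(\cR)$. Thus $\E_{\mathbb B}f\ge1-\beta-\alpha\ge0.8$. Pinsker's inequality gives $\KL(\mathbb A\,\|\,\mathbb B)\gtrsim1$. By Lemma~\ref{lem:kl} with $t=n$ and $r=sm$,
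\begin{equation}\label{eq:lb1}
\eps^2\gtrsim\frac1n+\frac{D}{\sqrt{n(n+sm)}}.
\end{equation}

\paragraph{The multiplicity term.}
For $T\subset[K]$, let $\PP_T$ be the law under which each $k\in T$ has distribution $Q_{\sigma^k}$, while the reference and the other groups have distribution $Q_0$. Let $f_k=\one\{k\in\cR,\ |\cR|\le2s\}$.

If $|T|=s$, then $|\cR|>2s$ implies $\FDP(\cR)>1/2$, which has probability at most $2\alpha$. Hence
\[
\sum_{k\in T}\E_Tf_k\ge(1-\beta-2\alpha)s\ge0.7s.
\]
If $|T'|=s-1$, then $\sum_{k\notin T'}f_k\le2s\,\FDP(\cR)$ under $\PP_{T'}$. Hence $\sum_{k\notin T'}\E_{T'}f_k\le2s\alpha$.

Average over all pairs $(T,k)$ with $|T|=s$ and $k\in T$. The average of $\E_Tf_k$ is at least $0.7$. The average of $\E_{T\setminus\{k\}}f_k$ is at most $2s\alpha/(K-s+1)\le0.4s/K$. The divergence between Bernoulli laws with means $x$ and $y$ is at least $x\log(1/y)-\log2$. By data processing and joint convexity of the divergence, some pair satisfies
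\[
\KL(\PP_T\,\|\,\PP_{T\setminus\{k\}})\ge0.7\log(2.5K/s)-\log2\ge0.6L,
\]
where we used $L\ge\log2$. Apply Lemma~\ref{lem:kl} with $\sigma^k$ in the role of $\sigma$, $t=m$ and $r=0$. This gives
\begin{equation}\label{eq:lb2}
\eps^2\gtrsim\frac{D\sqrt L+L}{m}.
\end{equation}

If $n\le sm$, then \eqref{eq:lb1} gives $\eps^2\gtrsim D/\sqrt{nms}$. If $n>sm$, then $D/\sqrt{nms}\le D/m$, and \eqref{eq:lb2} gives the same conclusion. Thus $\eps^2\gtrsim\psi$.\qed

\subsection{Proof of Theorem~\ref{thm:marg}}

\paragraph{Upper bound.}
In each run of Algorithm~\ref{alg}, replace $S$ at the end of Step 1 by
\[
S'=\{k\in S:\phi^{[10]}(k,0;g_k,\alpha/J_0)=1\}.
\]
A union bound over the runs shows that the resulting procedure is marginal. It is valid by the argument of Appendix~\ref{sec:valid}, since $S'$ does not depend on folds 4 to 9.

Suppose that $\psi_{\mathrm{marg}}\le\kappa\eps^2$, which implies $\psi\le\kappa\eps^2$. Consider a run with a null baseline. For $k\in I_1$, apply Lemma~\ref{lem:power} to the new test with $A=\{k\}$, $B=\{o\}$ and $r=m$. Condition \eqref{eq:c1} holds as in the screening step. Condition \eqref{eq:c2} follows as in \eqref{eq:check}, with $s$ replaced by one. The test thus rejects with probability $1-o(1)$, and \eqref{eq:recall} holds for $S'$.

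When $|S'\cap I_1|\ge s/2$, we have
\[
\FDP(S')\le\frac{|S\cap I_0|}{|S\cap I_0|+s/2}\le2\,\FDP(S).
\]
By \eqref{eq:screen}, the probability that some anchor is null is at most $4\gamma+o(1)$. The rest of Appendix~\ref{sec:power} is unchanged. It gives power at least $1-\beta/2-6\gamma-o(1)$, which is at least $1-\beta$ for a small enough constant $\kappa$.

\paragraph{Lower bound.}
Assume that $\eps\le1/8$. Let $\mathbb B=\PP_T$ for a fixed $T$ of size $s$, as in Appendix~\ref{sec:lower}. Some $k\in T$ has $\mathbb B(k\in\cR)\ge0.9$. Obtain $\mathbb A$ by changing the reference distribution to $Q_{\sigma^k}$. Then $H_k$ is true, so $\mathbb A(k\in\cR)\le0.1$. Pinsker's inequality and Lemma~\ref{lem:kl}, with $t=n$ and $r=m$, give $\eps^2\gtrsim D/\sqrt{n(n+m)}$.

This yields $\eps^2\gtrsim D/\sqrt{nm}$ when $n\le m$. When $n>m$, the same bound follows from \eqref{eq:lb2}. The other terms of $\psi_{\mathrm{marg}}$ are covered by \eqref{eq:lb1} and \eqref{eq:lb2}.\qed

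\subsection{Proofs of Proposition~\ref{prop:pair}, Remark~\ref{rem:nulls} and Corollary~\ref{cor}}\label{sec:rest}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Assume that $\eps\le1/8$, and use the prior of Appendix~\ref{sec:lower} with $\nu=n+m$. Let $P=Q_0$, and let $s$ fixed non-null groups have distribution $Q_\sigma$. For some non-null $k$, we have $p_k\le\alpha$ with probability at least $0.9$. If samples $0$ and $k$ both come from $Q_0$, this probability is at most $0.1$. Apply Pinsker's inequality and Lemma~\ref{lem:kl} to these two samples alone, with $t=m$ and $r=0$. This gives $m\eps^2\gtrsim d/\sqrt{d\wedge(n+m)}$. Taking instead $P=Q_\sigma$ and non-null distribution $Q_0$ gives the same lower bound on $n\eps^2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:nulls}]
Take $\nu=N$, and let all comparison groups have distribution $Q_0$. If $P=Q_0$, validity gives $\PP(\cR\ne\emptyset)\le0.1$. If $P=Q_\sigma$, the power requirement gives $\PP(\cR\ne\emptyset)\ge0.9$. Pinsker's inequality and Lemma~\ref{lem:kl}, with $t=n$ and $r=0$, give $n\eps^2\gtrsim D$.
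\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $C_1\ge1$, we have $N\ge d$, so $D=\sqrt d$. Also, $L\le\log10$ and $sm\ge C_1d/(10\eps^2)$. Therefore
\[
\frac{D\sqrt L+L}{m}\le\frac{4\eps^2}{C_1},\qquad\frac{D}{\sqrt{nms}}\le\eps\sqrt{\frac{10}{C_1n}}.
\]
Fix $C_1$ large enough. Then Theorem~\ref{thm:main}(ii) applies once $n\eps^2$ exceeds a constant. Since $D/\sqrt{nm}\asymp\eps(\sqrt d/n)^{1/2}$, the upper bound of Theorem~\ref{thm:marg} applies once $n\eps^2/\sqrt d$ exceeds a constant.

For small enough $\eps_0$, the minimum with one can be dropped from each lower bound. Theorems~\ref{thm:main}(iii) and~\ref{thm:marg} then give $n\gtrsim\eps^{-2}$ and $n\gtrsim\sqrt d\,\eps^{-2}$, respectively. Proposition~\ref{prop:pair} gives $n+m\gtrsim d^2/(m^2\eps^4)\asymp d$. As $m\le2C_1d/\sqrt{C_2}$, choosing $C_2$ large enough yields $n\gtrsim d$.
\end{proof}

\end{document}
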